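# The Complexity of Optimal Leaf Sequencing for Fluence Maps of Bounded Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the last step of Intensity Modulated Radiation Therapy (IMRT) planning. An $m\times n$ nonnegative integer matrix with largest entry $L$ must be written as a sum of consecutive-ones binary matrices with positive integer intensities, so that treatment time is minimized. No constraints link the leaves of different rows. Taşkın, Smith, Romeijn and Dempsey solve this problem by testing a proposed multiset of intensities against each row, and they proved that this test, C1-Partition, is strongly NP-complete. Their proof requires large intensities, and for fixed $L$ the best previous running time for the full problem is $O(mn^L)$.

We show that C1-Partition is W[2]-hard with parameter $L$. So is the leaf sequencing problem with two rows, although one row is known to be fixed-parameter tractable. For every fixed $L\ge7$ and $\varepsilon>0$, neither problem can be solved in $O(n^{L-3-\varepsilon})$ time, unless satisfiability of CNF formulas with $N$ variables and unrestricted clause width can be decided in $2^{(1-\delta)N}$ time, up to a polynomial factor, for some $\delta>0$. For every fixed $L\ge3$, we give a deterministic algorithm that solves the full problem in $O(mn^{L-1}\operatorname{polylog}n)$ time. Under the stated hypothesis, the best possible exponent of $n$ therefore lies between $L-3$ and $L-1$ for every $L\ge 7$.

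## 1 Introduction and Literature Survey

In IMRT, a multileaf collimator shapes each radiation beam by sliding pairs of metal leaves across it. The treatment plan prescribes a *fluence map* for the beam: a nonnegative integer matrix $B$ with $m$ rows and $n$ columns, whose cells are called *bixels*. One setting of the leaves exposes an interval of bixels, possibly empty, in each row. It is described by a binary matrix called an *aperture*. To deliver $B$, one writes it as a sum of apertures multiplied by positive integer intensities. For example,

$$\begin{bmatrix}2&3&1\\1&0&2\end{bmatrix}=2\times\begin{bmatrix}1&1&0\\0&0&1\end{bmatrix}+1\times\begin{bmatrix}0&1&1\\1&0&0\end{bmatrix}.$$

This decomposition has two apertures, and its *beam-on-time*, the sum of the intensities, is 3. The *optimal leaf sequencing problem* minimizes a weighted sum of these two quantities. As in Taşkın et al. [22], we assume that every such aperture can be delivered.

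Beam-on-time alone can be minimized in polynomial time (see Ahuja and Hamacher [2]). Minimizing the number of apertures is strongly NP-hard (Baatar et al. [3]) and APX-hard (Bansal et al. [4]), even for one row. Taşkın et al. [22] nevertheless solved clinical instances exactly. Their master problem proposes a multiset of intensities, and their subproblem, C1-Partition, checks whether the multiset suffices for a given row. They proved that this subproblem is strongly NP-complete [22, Proposition 1].

These hardness proofs let the maximum intensity $L$ grow polynomially with the instance. In practice $L$ is a discretization level chosen by the planner, and it equals 20 in all clinical instances of [22]. Several authors have therefore studied small $L$. Biedl et al. [8] and Cambazard et al. [13] showed that minimizing the number of apertures for one row is fixed-parameter tractable, that is, solvable in $f(L)n^{O(1)}$ time. Bredereck et al. [9] examined further parameters for one row. For a full matrix, Kalinowski [18] gave an $O(mn^{2L+2})$ algorithm that minimizes the number of apertures subject to minimum beam-on-time. Biedl et al. [7] improved this to $O(mn^L)$ for fixed $L$, with or without the beam-on-time restriction. To our knowledge, it has remained open whether $L$ can be removed from the exponent, either for the full problem or for C1-Partition.

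The main contribution of this paper is a conditional lower bound that nearly determines this exponent. Both problems are W[2]-hard in $L$, so neither is fixed-parameter tractable unless FPT = W[2]. For fixed $L\ge7$, the exponent is at least $L-3$ under the following assumption of Cygan et al. [15].

**CNF-SAT hypothesis.** There is no $\delta>0$ for which satisfiability of CNF formulas with $N$ variables and $M$ clauses of unrestricted width can be decided in $2^{(1-\delta)N}(N+M)^{O(1)}$ time.

We do not use the Exponential Time Hypothesis or its strong version. Both concern clauses of fixed width, and refutations were announced in 2026. The hypothesis above remains open (see [19]), and its weaker analogue for Max-SAT suffices for our purposes. We complement the lower bound with an algorithm whose exponent is $L-1$ for fixed $L\ge3$.

In Section 2 we state the results and prove the lower bounds. In Section 3 we develop the algorithm. Section 4 lists the questions that remain.

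## 2 Complexity Analysis

We fix notation and state our theorems in Section 2.1. In Section 2.2 we construct rows whose most economical decompositions correspond to the entries of a given list of vectors. We use these rows to analyze C1-Partition in Section 2.3 and the full problem in Section 2.4.

### 2.1 Decomposition Framework and Main Results

We follow the terminology of [22]. A *leaf position* is a binary $n$-vector whose ones are consecutive. A *leaf decomposition* of a row $\mathbf b$ expresses $\mathbf b$ as a sum of nonzero leaf positions multiplied by intensities in $\{1,\dots,L\}$. Its *usage vector* $\mathbf y\in\mathbb N^L$ counts the leaf positions of each intensity. A vector $\mathbf x\in\mathbb N^L$ is *compatible* with $\mathbf b$ if some leaf decomposition of $\mathbf b$ has $\mathbf y\le\mathbf x$.

C1-Partition
INSTANCE: A row $\mathbf b\in\{0,\dots,L\}^n$ and a vector $\mathbf x\in\mathbb N^L$.
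QUESTION: Is $\mathbf x$ compatible with $\mathbf b$?

Leaf positions of equal intensity from different rows can be joined into one aperture. The optimal leaf sequencing problem is therefore

$$\text{minimize } w_1\sum_{\ell=1}^L x_\ell+w_2\sum_{\ell=1}^L\ell x_\ell\quad\text{over all }\mathbf x\in\mathbb N^L\text{ compatible with every row of }B. \tag{1}$$

Our results hold for any fixed rational weights $w_1>0$ and $w_2\ge0$. They also hold for the *lexicographic* objective, which minimizes the number of apertures subject to minimum beam-on-time.

**Theorem 1.** *Let $\Pi$ be either C1-Partition or the optimal leaf sequencing problem with $m=2$ rows.*

*(i) $\Pi$ is W[2]-hard with parameter $L$.*

*(ii) Fix $L\ge7$ and $c\ge1$, and suppose that $\Pi$ can be solved in $O(n^c)$ time on instances with maximum intensity $L$. Then, for every $\eta>0$, Max-SAT with $N$ variables and $M$ clauses of unrestricted width can be solved in time*
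$$2^{(c/(L-3)+\eta)N}(N+M)^{O(1)}.$$
*In particular, the CNF-SAT hypothesis implies $c\ge L-3$.*

**Theorem 2.** *For every fixed $L\ge3$, a deterministic algorithm solves the optimal leaf sequencing problem in $O(mn^{L-1}\operatorname{polylog}n)$ time and C1-Partition in $O(n^{L-1}\operatorname{polylog}n)$ time. The constants and the degree of the polylogarithmic factor depend on $L$.*

### 2.2 Rows That Encode a Choice

To motivate the construction, suppose that we have one leaf position of intensity 1 and none of intensity 2. We call intensities of at least 3 *large*. In the row $[1\ \ 4\ \ 5\ \ 4\ \ 5\ \ 4]$, the unit leaf position must expose the first bixel, but it may extend any distance to the right. If it stops at the first or the second 5, the remainder is

$$[0\ \ 3\ \ 4\ \ 4\ \ 5\ \ 4]\qquad\text{or}\qquad[0\ \ 3\ \ 4\ \ 3\ \ 4\ \ 4].$$

Each remainder needs four large leaf positions, whereas any other stopping point leaves a remainder that needs five. The choice between the two good stopping points changes the intensities used along the whole stretch between them.

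Let $L\ge7$, and let $\mathbf e_\ell$ be the $\ell$th unit vector of $\mathbb Z^L$. Let $\mathcal Z\subset\mathbb Z^L$ consist of the vectors supported on $\{4,\dots,L\}$. The *histogram* of a sequence $v_1,\dots,v_T$ is $\sum_j\mathbf e_{v_j}$. We call $\tau\in\{1,\dots,T-1\}$ an *exit* of the sequence if $v_{\tau+1}=v_\tau-1$.

**Lemma 1.** *Let $v_1,\dots,v_T\in\{4,\dots,L\}$ have successive differences in $\{\pm1,\pm2\}$. Consider leaf decompositions of $(1,v_1,\dots,v_T)$ with exactly one leaf position of intensity 1 and none of intensity 2. Each has at least $T-1$ large leaf positions. The usage vectors of those having exactly $T-1$ are precisely*

$$\mathbf e_1+\sum_{j\le\tau}\mathbf e_{v_j-1}+\sum_{j\ge\tau+2}\mathbf e_{v_j},\qquad \tau\text{ an exit}. \tag{2}$$

*Proof.* Number the bixels $0,\dots,T$. The unit leaf position exposes bixels $0,\dots,\tau$ for some $\tau\ge0$. The large leaf positions decompose the remainder, which is $u_j=v_j-1$ for $1\le j\le\tau$ and $u_j=v_j$ for $j>\tau$. One of them starts at bixel 1.

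For $1\le j<T$, the difference $u_{j+1}-u_j$ is at least $-2$, and it is zero only if $j=\tau$ and $\tau$ is an exit. If no large leaf position starts at bixel $j+1$, this difference is either zero or at most $-3$. Hence a large leaf position starts at every bixel $1,\dots,T$, except possibly at $\tau+1$ when $\tau$ is an exit. This proves the lower bound.

Suppose that the bound is attained. Then $\tau$ is an exit, no leaf position starts at $\tau+1$, and exactly one starts at each other bixel. We show by induction that each bixel $j\ge1$ is exposed by exactly one large leaf position. This is clear for $j=1$. If $j=\tau$, the large leaf position exposing $j$ must continue to $j+1$, because $u_{j+1}>0$. If $j\ne\tau$, it must stop at $j$, since otherwise $u_{j+1}\ge u_j+3$. The large intensities are thus the numbers $u_j$ with $j\ne\tau+1$, which gives (2).

Conversely, given an exit $\tau$, we expose bixels $\tau$ and $\tau+1$ together with intensity $u_\tau=u_{\tau+1}$, and every other bixel $j\ge1$ alone with intensity $u_j$. □

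Define the linear map $\Delta:\mathcal Z\to\mathbb Z^L$ by $\Delta\mathbf e_\ell=\mathbf e_{\ell-1}-\mathbf e_\ell$. It is injective, since $(\Delta\mathbf z)_{\ell-1}=z_\ell-z_{\ell-1}$ for $\ell=4,\dots,L$ and $z_3=0$. If $v_{\tau+1}=4$, then (2) equals

$$\mathbf e_1+\sum_{j=1}^T\mathbf e_{v_j}-\mathbf e_4+\Delta\sum_{j\le\tau}\mathbf e_{v_j}. \tag{3}$$

Only the last term depends on the exit, and it records the histogram of the prefix ending there.

We next show that the histogram between two exits can be prescribed, up to a fixed offset. A *tour* is a sequence in $\{4,\dots,L\}$ that begins with 4, ends with 5, and has successive differences in $\{+1,+2,-2\}$. A tour has no exit.

**Lemma 2.** *For every integer $Z\ge1$ there is a vector $\mathbf q\in\mathcal Z$, with $q_\ell\ge Z$ for $4\le\ell\le L$ and $\|\mathbf q\|_1=O(LZ)$, that has the following property. For every $\mathbf y\in\mathcal Z$ with $3\|\mathbf y\|_\infty\le Z$, we can construct a tour with histogram $\mathbf q+\mathbf y$ that visits $L$.*

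*Proof.* Begin with the tour that ascends $4,5,\dots,L$, descends in steps of 2 until it reaches 4 or 5, and appends a 5 if it reached 4. Let $\mathbf q^0$ be its histogram. For $4\le\ell\le L-2$, we may insert any number of copies of $(\ell+2,\ell)$ and of $(\ell+1,\ell+2,\ell)$ after the entry $\ell$ of the ascent. The result is still a tour. These two insertions have histograms

$$P_\ell=\mathbf e_\ell+\mathbf e_{\ell+2},\qquad Q_\ell=P_\ell+\mathbf e_{\ell+1}.$$

Since $L\ge7$, we have

$$\mathbf e_4=P_4-Q_5+P_5,\qquad \mathbf e_\ell=Q_{\ell-1}-P_{\ell-1}\ \ (5\le\ell\le L-1),\qquad \mathbf e_L=P_{L-2}-Q_{L-3}+P_{L-3}.$$

Each $P_\ell$ and each $Q_\ell$ occurs in at most three of these identities. Hence $\mathbf y=\sum_\ell(\alpha_\ell P_\ell+\beta_\ell Q_\ell)$ for integers with $|\alpha_\ell|,|\beta_\ell|\le Z$. Set $\mathbf q=\mathbf q^0+Z\sum_\ell(P_\ell+Q_\ell)$, and make $Z+\alpha_\ell$ and $Z+\beta_\ell$ insertions of the two kinds. □

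### 2.3 Subproblem Analysis

We reduce from the following problem.

Multiple-Choice Subset Sum (MCSS)
INSTANCE: Nonempty sets $S_1,\dots,S_G$ of nonnegative integers, with $s$ elements in total, and an integer $t\ge0$.
QUESTION: Are there $a_g\in S_g$, $g=1,\dots,G$, with $\sum_g a_g=t$?

Splitting numbers into digit vectors is a standard step; see Bringmann et al. [11] for a recent use. The new point is that $d$ digits require only $d+3$ intensity levels.

**Proposition 1.** *Given an MCSS instance and an integer $d\ge4$, we can construct an equivalent C1-Partition instance $(\mathbf b,\mathbf x)$ with maximum intensity $L=d+3$ and*

$$n=O\big(d^2s^2(t+1)^{1/d}\big).$$

*Moreover, $\sum_\ell x_\ell\le n$, and adjacent entries of $\mathbf b$ differ by at most 4. The construction takes $O(n)$ time plus a polynomial in $d$ and the input length.*

*Proof.* We discard all numbers larger than $t$. If a set becomes empty, we continue with the no-instance $S_1=\{0\}$, $t=1$.

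*Passing to vectors.* Let $R=\lfloor t^{1/d}\rfloor+2$ and $W=GR$. For $0\le a\le t$, let $[a]\in\mathcal Z$ be the base-$R$ digit vector of $a$, so that $a=\sum_{\ell=4}^L[a]_\ell R^{\ell-4}$. We form $\Gamma=G+d$ lists of vectors in $\mathcal Z$:

- for each $g=1,\dots,G$, a list of the vectors $[a]$ with $a\in S_g$;
- for each $\ell=4,\dots,L-1$, a list of the *carry vectors* $\kappa(\mathbf e_{\ell+1}-R\mathbf e_\ell)$ with $\kappa=0,\dots,G-1$;
- a last list of $s'$ copies of $\mathbf 0$, where $s'=s+(d-1)G$ is the total length of the other lists.

Write list $g$ as $\mathbf y_{g1},\dots,\mathbf y_{gK_g}$. We have $4\le s'\le ds$ and $\sum_gK_g=2s'$, and every listed vector has maximum norm at most $W$. A *selection* takes one vector from each list.

The MCSS instance is a yes-instance if and only if some selection sums to $[t]$. Indeed, the map $\mathbf z\mapsto\sum_\ell z_\ell R^{\ell-4}$ sends $[a]$ to $a$ and every carry vector to zero, which proves one direction. For the other, use the carries that arise when $a_1,\dots,a_G$ are added in base $R$. They lie in $\{0,\dots,G-1\}$.

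The sum $\boldsymbol\sigma$ of any selection satisfies

$$\sigma_\ell-[t]_\ell>-W\quad(4\le\ell\le L),\qquad \sigma_4-[t]_4<W. \tag{4}$$

The first bound holds because the negative contributions total at most $R(G-1)+R-1$ in absolute value. The second holds because no carry enters coordinate 4.

*Constructing the instance.* Apply Lemma 2 with $Z=6W$, and put $\mathbf y_{g0}=\mathbf 0$. For each list $g$, concatenate tours with histograms $\mathbf q+\mathbf y_{gk}-\mathbf y_{g,k-1}$ for $k=1,\dots,K_g$, and append a final 4. Call the resulting sequence $\mathbf v^g$ and its length $T_g$. Its exits are exactly the ends of the tours, and each is followed by a 4. The prefix ending at the $k$th exit has histogram $k\mathbf q+\mathbf y_{gk}$. Set

$$\mathbf b=(1,\mathbf v^1,0,\ 1,\mathbf v^2,0,\ \dots,\ 1,\mathbf v^\Gamma,0),\qquad \mathbf h=(s'+1)\mathbf q+[t],$$

$$\mathbf x=\Gamma\mathbf e_1+\sum_{g=1}^\Gamma(K_g\mathbf q+\mathbf y_{gK_g})+\Delta\mathbf h. \tag{5}$$

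The vector $\mathbf x$ is nonnegative. To see this, note that $\Delta\mathbf h\ge-\mathbf h$, so

$$\mathbf x\ge(s'-1)\mathbf q+\sum_g\mathbf y_{gK_g}-[t],$$

and the right-hand side is nonnegative by (4).

The $g$th summand in (5) is the histogram of $\mathbf v^g$ minus $\mathbf e_4$. The vector $\Delta\mathbf h$ is supported on $\{3,\dots,L\}$, and its coordinates sum to zero. Therefore

$$x_1=\Gamma,\qquad x_2=0,\qquad\sum_{\ell\ge3}x_\ell=\sum_g(T_g-1). \tag{6}$$

In particular, $\sum_\ell x_\ell\le n$. Also $n=O(s'dZ)=O(d^2s^2R)$. The claims about the entries of $\mathbf b$ and the construction time follow directly.

*Equivalence.* Consider a leaf decomposition of $\mathbf b$ with usage vector at most $\mathbf x$. The zeros of $\mathbf b$ separate it into $\Gamma$ blocks, and no leaf position meets two blocks. Each block starts with a 1 and so needs a unit leaf position. By (6), each block gets exactly one, and intensity 2 is not used.

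By Lemma 1, block $g$ then uses at least $T_g-1$ large leaf positions. By (6), all these bounds are attained, and the usage vector equals $\mathbf x$. Lemma 1 now associates an exit with each block, say the $k_g$th exit with block $g$. Summing (3) over the blocks, comparing with (5), and using the injectivity of $\Delta$, we obtain

$$\sum_{g=1}^\Gamma(k_g\mathbf q+\mathbf y_{gk_g})=(s'+1)\mathbf q+[t]. \tag{7}$$

Conversely, any indices $k_g\in\{1,\dots,K_g\}$ satisfying (7) give a leaf decomposition with usage vector $\mathbf x$.

If (7) holds, its fourth coordinate and (4) yield $|\sum_gk_g-s'-1|\,q_4<W$. Since $q_4\ge6W$, we have $\sum_gk_g=s'+1$, and the selection sums to $[t]$.

In the other direction, suppose that a selection sums to $[t]$. Its indices satisfy $1\le\sum_{g<\Gamma}k_g\le s'$. We may therefore reset $k_\Gamma=s'+1-\sum_{g<\Gamma}k_g$. This does not change the sum of the selection, and it gives (7). □

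**Remark 1.** Subset Sum is the case of MCSS in which every set has the form $\{0,a\}$. With $d=\max\{4,\lceil\log_2(t+1)\rceil\}$, Proposition 1 recovers the strong NP-hardness proved in [22], now for rows whose adjacent entries differ by at most 4. For fixed $L\ge7$ and $c\ge1$, it shows that an $O(n^c)$ algorithm for C1-Partition would solve Subset Sum in $t^{c/(L-3)}$ time, up to a factor polynomial in the input length.

### 2.4 Fluence Maps with Two Rows

A second row can force the master problem to choose a prescribed multiset.

**Lemma 3.** *Let $(\mathbf b,\mathbf x)$ be a C1-Partition instance with $\sum_\ell x_\ell\le n$. We can construct a $2\times2n$ fluence map with entries at most $L$ whose optimal solution, under (1) or the lexicographic objective, has exactly $\sum_\ell x_\ell$ apertures if and only if $\mathbf x$ is compatible with $\mathbf b$.*

*Proof.* The first row is $\mathbf b$. The second contains $x_\ell$ entries equal to $\ell$ for each $\ell$, with a zero between any two of them. We pad both rows with zeros.

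An aperture exposes at most one bixel of the second row. Hence every decomposition has at least $\sum_\ell x_\ell$ apertures and beam-on-time at least $\sum_\ell\ell x_\ell$. If it has exactly $\sum_\ell x_\ell$ apertures, each positive bixel of the second row is exposed by exactly one of them. The multiset of intensities is then $\mathbf x$, so $\mathbf x$ is compatible with $\mathbf b$.

Conversely, if $\mathbf x$ is compatible with $\mathbf b$, one decomposition attains both lower bounds. Since $w_1>0$, every optimal solution then has $\sum_\ell x_\ell$ apertures, under either objective. □

We obtain hard instances of MCSS from a covering problem.

Partial Cover
INSTANCE: Sets $U_{ia}\subseteq\{1,\dots,M\}$ for $i=1,\dots,k$ and $a=0,\dots,K-1$, and an integer $0\le\gamma\le M$.
QUESTION: Are there $a_1,\dots,a_k$ with $|U_{1a_1}\cup\dots\cup U_{ka_k}|\ge\gamma$?

**Lemma 4.** *Partial Cover reduces in polynomial time to MCSS with $s=O(kKM)$ and $t\le(k+1)(2M)^{2k+2}K^{k+2}$.*

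*Proof.* See Appendix A. □

*Proof of Theorem 1.* By Lemma 3, it suffices to produce C1-Partition instances through Proposition 1.

(i) Deciding whether a graph has a dominating set of at most $k$ vertices is W[2]-hard with parameter $k$ [16]. Given a graph on $M$ vertices, take $K=\gamma=M$, and let $U_{ia}$ be the closed neighborhood of the vertex with index $a$. Apply Lemma 4, followed by Proposition 1 with $d=k+3$. Then $(t+1)^{1/d}=O(M^3)$. The reduction thus runs in polynomial time, and $L=k+6$.

(ii) Let $d=L-3$, and let $k$ be a constant. As in Pătraşcu and Williams [21], divide the variables into $k$ groups of size $\lceil N/k\rceil$, adding dummy variables if necessary. Put $K=2^{\lceil N/k\rceil}$. Let $U_{ia}$ contain the clauses that have a literal made true by the $a$th assignment to group $i$. The Partial Cover instance asks whether $\gamma$ clauses can be satisfied simultaneously. Lemma 4 and Proposition 1 give

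$$n\le K^{2+(k+2)/d}\,(N+M)^{O(1)}\le2^{(1/d+3/k)N}(N+M)^{O(1)}.$$

The reductions take $O(n)+(KMN)^{O(1)}$ time, and the exponent in the last term is independent of $k$. For sufficiently large $k$, constructing and solving the instances for $\gamma=0,\dots,M$ takes $2^{(c/d+\eta)N}(N+M)^{O(1)}$ time. □

## 3 Solution Algorithm

Throughout this section $L\ge3$ is fixed and $D=L-1$. The notation $\tilde O$ hides polylogarithmic factors in $n$. For each row, we tabulate the number of unit intensities needed as a function of the supplies of the other $D$ intensities. The table has $O(n^D)$ entries, and updating it once per bixel would take $O(n^L)$ time. Instead, we combine the tables of the two halves of the row in nearly linear time.

This is possible because the tables are close to convex. Bringmann and Cassis [10] used near-convexity to speed up min-plus convolution in one dimension. In higher dimensions we use a packing argument of the kind found in the economic cap covering of Bárány and Larman [5]. Chen et al. [14] recently applied related coverings to Subset Sum.

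### 3.1 Path Formulation

We use the layered network of Cambazard et al. [13]. Put $b_0=b_{n+1}=0$. For $j=0,\dots,n+1$, the nodes in layer $j$ are the vectors $\mathbf p\in\mathbb N^L$ with $\sum_\ell\ell p_\ell=b_j$. Each layer has $O(1)$ nodes. Every node $\mathbf p$ is joined to every node $\mathbf p'$ of the next layer by an arc of weight $(\mathbf p'-\mathbf p)^+\in\{0,\dots,L\}^L$, where the positive part is taken coordinatewise.

A node records how many leaf positions of each intensity expose a bixel. At least $(p'_\ell-p_\ell)^+$ leaf positions of intensity $\ell$ must start between $\mathbf p$ and $\mathbf p'$. This many suffice if we continue as many existing ones as possible. Hence $\mathbf x$ is compatible with $\mathbf b$ if and only if some path from layer $0$ to layer $n+1$ has weight at most $\mathbf x$ (see also [22, Section 2.3]).

Let $u$ and $v$ be nodes that are $r\ge1$ layers apart, and let $Y_{uv}$ be the set of weights of $u$–$v$ paths. We index vectors in $\mathbb R^D$ by $2,\dots,L$ and write $\mathbf y=(y_1,\hat{\mathbf y})$. Each $\mathbf y\in Y_{uv}$ has $\hat{\mathbf y}$ in the box $X_r=[0,Lr]^D$. For $\mathbf z\in\mathbb R^D$, define

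$$\phi(\mathbf y,\mathbf z)=y_1+\sum_{\ell=2}^L\ell\,(y_\ell-z_\ell)^+,\qquad F_{uv}(\mathbf z)=\min_{\mathbf y\in Y_{uv}}\phi(\mathbf y,\mathbf z).$$

The *table* of $F_{uv}$ lists its values at the integer points of $X_r$.

**Lemma 5.** *(i) If $u$ and $v$ are the nodes of layers $0$ and $n+1$, then $(x_1,\mathbf z)\in\mathbb N^L$ is compatible with $\mathbf b$ if and only if $x_1\ge F_{uv}(\mathbf z)$.*

*(ii) Let $r=r'+r''$ with $r',r''\ge1$. For integer $\mathbf z\in X_r$,*

$$F_{uv}(\mathbf z)=\min\{F_{up}(\mathbf z')+F_{pv}(\mathbf z'')\}, \tag{8}$$

*where $p$ ranges over the nodes $r'$ layers after $u$, and $\mathbf z'\in X_{r'}$ and $\mathbf z''\in X_{r''}$ range over integer points with sum $\mathbf z$.*

*Proof.* (i) A path of weight $\mathbf y\le(x_1,\mathbf z)$ has $\phi(\mathbf y,\mathbf z)\le x_1$. Conversely, take the leaf decomposition given by a path with $\phi(\mathbf y,\mathbf z)\le x_1$. For each $\ell\ge2$, replace each of the $(y_\ell-z_\ell)^+$ surplus leaf positions by $\ell$ copies of unit intensity.

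(ii) Subadditivity of the positive part gives "$\le$". For "$\ge$", split an optimal path into parts of weights $\mathbf y'$ and $\mathbf y''$. If $z_\ell\le y'_\ell+y''_\ell$, split $z_\ell$ so that $0\le z'_\ell\le y'_\ell$ and $0\le z''_\ell\le y''_\ell$. Otherwise, split it so that $y'_\ell\le z'_\ell\le Lr'$ and $y''_\ell\le z''_\ell\le Lr''$. In both cases the positive parts add exactly. □

Let $\Lambda=\prod_{\ell=2}^L[0,\ell]$. For $\boldsymbol\mu\in\Lambda$, let

$$H_{uv}(\boldsymbol\mu)=\min_{\mathbf y\in Y_{uv}}(y_1+\boldsymbol\mu\cdot\hat{\mathbf y}).$$

This is a shortest path length and can be computed with $O(r)$ arithmetic operations. Since $\phi(\mathbf y,\mathbf z)=\max_{\boldsymbol\mu\in\Lambda}(y_1+\boldsymbol\mu\cdot(\hat{\mathbf y}-\mathbf z))$, the minimax theorem gives

$$\bar F_{uv}(\mathbf z):=\min_{\mathbf y\in\operatorname{conv}Y_{uv}}\phi(\mathbf y,\mathbf z)=\max_{\boldsymbol\mu\in\Lambda}\big(H_{uv}(\boldsymbol\mu)-\boldsymbol\mu\cdot\mathbf z\big). \tag{9}$$

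**Lemma 6.** *With $C=L^4(1+\lceil\log_2(n+1)\rceil)$, we have $\bar F_{uv}\le F_{uv}\le\bar F_{uv}+C$.*

*Proof.* See Appendix B. □

### 3.2 Combining the Tables of Two Parts of a Row

We need three known results.

- **Linear programming** [17]. Consider a linear program with a fixed number of variables and a nonempty bounded feasible region, whose objective and constraints have $O(\log n)$-bit integer coefficients. Given a separation oracle, it can be solved exactly with $\operatorname{polylog}n$ oracle calls and bit operations, on numbers of $\operatorname{polylog}n$ bits.
- **Sumsets** [12]. For nonempty $A,A'\subseteq\{0,\dots,U\}$, the set $A+A'$ can be computed deterministically in $O(|A+A'|\operatorname{polylog}U)$ time. By positional encoding, the same holds for integer vectors of fixed dimension.
- **John's theorem** (see [17]). Every convex body $S\subset\mathbb R^D$ satisfies $\mathbf c+E\subseteq S\subseteq\mathbf c+DE$ for some point $\mathbf c$ and some ellipsoid $E$ centered at the origin.

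For a given $\boldsymbol\mu\in\Lambda$, define the *excess* functions

$$\xi_{uv}(\mathbf z)=F_{uv}(\mathbf z)+\boldsymbol\mu\cdot\mathbf z-H_{uv}(\boldsymbol\mu),\qquad\psi_{uv}(\mathbf z)=\bar F_{uv}(\mathbf z)+\boldsymbol\mu\cdot\mathbf z-H_{uv}(\boldsymbol\mu).$$

By (9) and Lemma 6, $0\le\psi_{uv}\le\xi_{uv}\le\psi_{uv}+C$. By (9), $\psi_{uv}$ is convex and has Lipschitz constant at most $L^2\le C$ in the maximum norm. If $\mathbf y$ is the weight of a shortest path for $\boldsymbol\mu$, then $\xi_{uv}(\hat{\mathbf y})=0$.

For a node $p$ as in (8), put $\delta_p=H_{up}(\boldsymbol\mu)+H_{pv}(\boldsymbol\mu)-H_{uv}(\boldsymbol\mu)\ge0$. Then

$$F_{up}(\mathbf z')+F_{pv}(\mathbf z'')+\boldsymbol\mu\cdot(\mathbf z'+\mathbf z'')-H_{uv}(\boldsymbol\mu)=\xi_{up}(\mathbf z')+\xi_{pv}(\mathbf z'')+\delta_p. \tag{10}$$

**Algorithm 1** (Combine)

*Input:* the tables of $F_{up}$ and $F_{pv}$ for all nodes $p$ in (8). *Output:* the table of $F_{uv}$.

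While $F_{uv}(\mathbf z^\circ)$ is unknown at some integer $\mathbf z^\circ\in X_r$, perform the following *round*.

1. Find $\boldsymbol\mu$ attaining the maximum in (9) at $\mathbf z^\circ$. Thus $\psi_{uv}(\mathbf z^\circ)=0$.
2. For each $p$ with $\delta_p\le2C$, list the set $A_p$ of table entries $(F_{up}(\mathbf z'),\mathbf z')$ with $\xi_{up}(\mathbf z')\le2C$. List the analogous set $A'_p$ for $F_{pv}$, and compute $A_p+A'_p$.
3. Keep the sums $(f,\mathbf z)$ with $f+\boldsymbol\mu\cdot\mathbf z-H_{uv}(\boldsymbol\mu)\le2C$. For each $\mathbf z$ that occurs, record the smallest such $f$ as $F_{uv}(\mathbf z)$.

**Lemma 7.** *A round records only correct values, and it determines $F_{uv}$ at every integer point of $X_r$ with $\psi_{uv}\le C$. It can be performed in $\tilde O(r+V)$ time, where $V$ is the number of integer points of $X_r$ with $\psi_{uv}\le6C$.*

*Proof.* By (8), every sum $(f,\mathbf z)$ has $f\ge F_{uv}(\mathbf z)$. A sum that is kept therefore has $\xi_{uv}(\mathbf z)\le2C$. Conversely, suppose that $\xi_{uv}(\mathbf z)\le2C$. For an optimal split in (8), each of the three nonnegative terms on the right of (10) is at most $2C$. Hence $(F_{uv}(\mathbf z),\mathbf z)$ is found and kept. This proves the first assertion, because $\psi_{uv}\le C$ implies $\xi_{uv}\le2C$.

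Step 1 maximizes $\theta-\boldsymbol\mu\cdot\mathbf z^\circ$ subject to $\boldsymbol\mu\in\Lambda$ and $0\le\theta\le y_1+\boldsymbol\mu\cdot\hat{\mathbf y}$ for all $\mathbf y\in Y_{uv}$. Separation is a shortest path problem, so this takes $\tilde O(r)$ time. In the same time we obtain all $\delta_p$, together with integer points $\mathbf z'_0\in X_{r'}$ and $\mathbf z''_0\in X_{r''}$ at which $\xi_{up}$ and $\xi_{pv}$, respectively, vanish.

To list $A_p$, run a graph search from $\mathbf z'_0$ through the integer points of $X_{r'}$ with $\xi_{up}\le4C$. Two points are adjacent if they are at distance 1 in the maximum norm. Suppose that $\xi_{up}(\mathbf z')\le2C$. By convexity, $\psi_{up}\le2C$ on the segment from $\mathbf z'_0$ to $\mathbf z'$. Rounding the points of this segment down gives a connected chain of integer points with $\psi_{up}\le3C$, and hence with $\xi_{up}\le4C$. The search thus reaches $\mathbf z'$.

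By (8) and (10), adding $\mathbf z''_0$ to a visited point gives an integer point of $X_r$ with $\psi_{uv}\le6C$. At most $V$ points are therefore visited. The set $A'_p$ is listed in the same way.

Finally, each $(f,\mathbf z)\in A_p+A'_p$ satisfies $0\le f+\boldsymbol\mu\cdot\mathbf z-H_{uv}(\boldsymbol\mu)\le6C$ by (10), and thus $\psi_{uv}(\mathbf z)\le6C$. Since $f$ is an integer, $|A_p+A'_p|\le(6C+1)V$. The sumset is computed in $\tilde O(V)$ time. □

**Lemma 8.** *Algorithm 1 runs in $\tilde O(r^D)$ time.*

*Proof.* Let $\mathbf z_i$, $\boldsymbol\mu_i$, $\psi_i$ and $V_i$ denote $\mathbf z^\circ$, $\boldsymbol\mu$, $\psi_{uv}$ and $V$ in round $i$. By Lemma 7,

$$\psi_i(\mathbf z_i)=0,\qquad\psi_i(\mathbf z_j)>C\quad\text{for }i<j. \tag{11}$$

We first bound the number of rounds, using Minty's change of variables [20]. For $i<j$, (11) gives

$$(\boldsymbol\mu_i-\boldsymbol\mu_j)\cdot(\mathbf z_j-\mathbf z_i)=\psi_i(\mathbf z_j)+\psi_j(\mathbf z_i)>1.$$

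Since $\|\mathbf a+\mathbf a'\|_2^2\ge4\,\mathbf a\cdot\mathbf a'$ for all vectors $\mathbf a,\mathbf a'$, the points $\mathbf z_i-r\boldsymbol\mu_i$ have pairwise Euclidean distances greater than $2\sqrt r$. They lie in $[-Lr,Lr]^D$, so there are $O(r^{D/2})$ rounds. As $D\ge2$, the terms $\tilde O(r)$ in Lemma 7 contribute $\tilde O(r^D)$ in total.

It remains to bound $\sum_iV_i$. Consider the convex body $S_i=\{\mathbf z\in X_r:\psi_i(\mathbf z)\le1\}$. The unit cube centered at a point counted by $V_i$ meets $X_r$ in volume at least $2^{-D}$, and $\psi_i\le7C$ on this cube. By convexity and $\psi_i(\mathbf z_i)=0$,

$$\{\mathbf z\in X_r:\psi_i(\mathbf z)\le7C\}\subseteq\mathbf z_i+7C(S_i-\mathbf z_i).$$

Hence $V_i\le(14C)^D\operatorname{vol}S_i$.

Choose $\mathbf c_j+E_j\subseteq S_j\subseteq\mathbf c_j+DE_j$ by John's theorem, and let $S_j^*=\mathbf c_j+\frac12E_j$. We claim that $S_j^*\cap S_i=\emptyset$ whenever $i<j$. Suppose that $\mathbf z$ lies in both sets. Since $\mathbf z_j-\mathbf z\in(D+\frac12)E_j$, the point

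$$\mathbf z'=\mathbf z-\frac{\mathbf z_j-\mathbf z}{2D+1}$$

lies in $\mathbf c_j+E_j\subseteq S_j$. The function $\omega=\psi_i-\psi_j$ is affine, and it satisfies $\omega(\mathbf z)\le1$ and $\omega(\mathbf z')\ge-1$. Consequently,

$$\psi_i(\mathbf z_j)=\omega(\mathbf z_j)=\omega(\mathbf z)+(2D+1)\big(\omega(\mathbf z)-\omega(\mathbf z')\big)\le4D+3\le C,$$

which contradicts (11).

The sets $S_j^*$ are therefore pairwise disjoint subsets of $X_r$. Since $\operatorname{vol}S_j\le(2D)^D\operatorname{vol}S_j^*$, we obtain $\sum_jV_j\le(28CD)^D(Lr)^D=\tilde O(r^D)$. □

### 3.3 Constructing an Optimal Matrix Decomposition

*Proof of Theorem 2.* For each row, recursively halve the sequence of $n+1$ layer transitions. For every resulting interval, compute the tables for all $O(1)$ pairs of end nodes. We do this directly when $r=1$ and by Algorithm 1 otherwise. By Lemma 8, the total time per row is $\tilde O(n^D)$.

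Let $F^i$ be the function for the whole of row $i$. Its value does not change when a coordinate larger than $L(n+1)$ is reduced to $L(n+1)$. By Lemma 5(i), C1-Partition is now answered by one table lookup.

For an integer point $\mathbf z\in X_{n+1}$, put $\mathbf x(\mathbf z)=(\max_iF^i(\mathbf z),\mathbf z)$. By Lemma 5(i), this vector is compatible with every row. Moreover, every vector compatible with all rows is coordinatewise at least some $\mathbf x(\mathbf z)$. Both the number of apertures and the beam-on-time are nondecreasing in $\mathbf x$. We thus find an optimal vector, for either objective, by scanning all $\mathbf z$ in $O(mn^D)$ time.

To recover the apertures, we descend the recursion for each row. At each interval we find an optimal split in (8) by scanning the stored tables, which takes $O(n^D)$ time per row in total. The resulting path gives a leaf decomposition as in the proof of Lemma 5(i). Joining leaf positions of equal intensity across rows completes the solution. □

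## 4 Conclusions and Future Research

We have strengthened the NP-completeness result of Taşkın et al. [22] to a nearly tight description of how the difficulty of C1-Partition grows with the maximum intensity. The same bounds apply to the optimal leaf sequencing problem, which is W[2]-hard in $L$ as soon as there are two rows. For fixed $L\ge7$, the best exponent of $n$ is at most $L-1$ and, under the CNF-SAT hypothesis, at least $L-3$.

We have not closed the remaining gap of two. Our reduction loses three dimensions because it fixes the supply of intensity 1, omits intensity 2, and fixes the total number of large leaf positions. We also give no lower bound for $L\le6$.

Our results concern worst-case asymptotic behavior. They are consistent with the good computational performance reported in [22], and we have not implemented our algorithm, whose hidden factors grow quickly with $L$. It would be useful to identify properties of clinical fluence maps that allow fixed-parameter algorithms, and to carry out a similar analysis for collimators with constraints between adjacent rows.

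## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *Proceedings of SODA*, pages 41–57, 2019.

[2] R. K. Ahuja and H. W. Hamacher. A network flow algorithm to minimize beam-on-time for unconstrained multileaf collimator problems in cancer radiation therapy. *Networks*, 45(1):36–41, 2005.

[3] D. Baatar, H. W. Hamacher, M. Ehrgott, and G. J. Woeginger. Decomposition of integer matrices and multileaf collimator sequencing. *Discrete Applied Mathematics*, 152(1):6–34, 2005.

[4] N. Bansal, D. Coppersmith, and B. Schieber. Minimizing setup and beam-on times in radiation therapy. In *Proceedings of APPROX*, 2006.

[5] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[6] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

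[7] T. Biedl, S. Durocher, C. Engelbeen, S. Fiorini, and M. Young. Faster optimal algorithms for segment minimization with small maximal value. In *Lecture Notes in Computer Science* 6844, pages 86–97, 2011.

[8] T. Biedl, S. Durocher, H. H. Hoos, S. Luan, J. Saia, and M. Young. Fixed-parameter tractability and improved approximations for segment minimization. Technical Report CS-2009-03, University of Waterloo, 2009.

[9] R. Bredereck, J. Chen, S. Hartung, C. Komusiewicz, R. Niedermeier, and O. Suchý. On explaining integer vectors by few homogeneous segments. *Journal of Computer and System Sciences*, 81, 2015.

[10] K. Bringmann and A. Cassis. Faster 0-1-Knapsack via near-convex min-plus-convolution. In *Proceedings of ESA*, 2023.

[11] K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

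[12] K. Bringmann, N. Fischer, and V. Nakos. Deterministic and Las Vegas algorithms for sparse nonnegative convolution. In *Proceedings of SODA*, 2022.

[13] H. Cambazard, E. O'Mahony, and B. O'Sullivan. A shortest path-based approach to the multileaf collimator sequencing problem. *Discrete Applied Mathematics*, 160(1–2):81–99, 2012.

[14] L. Chen, Y. Mao, and G. Zhang. Subset Sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953, 2026.

[15] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.

[16] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness I: Basic results. *SIAM Journal on Computing*, 24(4):873–921, 1995.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

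[18] T. Kalinowski. The complexity of minimizing the number of shape matrices subject to minimal beam-on time in multileaf collimator field decomposition with bounded fluence. *Discrete Applied Mathematics*, 157, 2009.

[19] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[20] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[21] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proceedings of SODA*, 2010.

[22] Z. C. Taşkın, J. C. Smith, H. E. Romeijn, and J. F. Dempsey. Optimal multileaf collimator leaf sequencing in IMRT treatment planning. *Operations Research*, 58(3):674–690, 2010.

## Appendix A

The following reduction checks the consistency of many choices with a sum of squares. This idea underlies Behrend's construction [6], and Abboud et al. [1] used it, in the form of average-free sets, to prove lower bounds for Subset Sum.

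**Lemma 4.** *Partial Cover reduces in polynomial time to MCSS with $s=O(kKM)$ and $t\le(k+1)(2M)^{2k+2}K^{k+2}$.*

*Proof.* We first construct sets of integer vectors with coordinates $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k,\rho,\sigma$. Coordinates that are not mentioned are zero.

- The set for element $j\in\{1,\dots,M\}$ contains $\mathbf 0$. For each $(i,a)$ with $j\in U_{ia}$, it also contains the vector with $\alpha_i=1$, $\beta_i=a$, $\rho=1$ and $\sigma=a^2$.
- The set for index $i\in\{1,\dots,k\}$ contains, for each $a\in\{0,\dots,K-1\}$ and $\nu\in\{0,\dots,M\}$, the vector with $\alpha_i=-\nu$, $\beta_i=-\nu a$ and $\sigma=-\nu a^2$.
- A last set contains only the vector with $\rho=-\gamma$.

There are $O(kKM)$ vectors. We claim that the Partial Cover instance is a yes-instance if and only if one vector can be selected from each set so that the sum is zero.

Suppose that $a_1,\dots,a_k$ cover at least $\gamma$ elements. Assign exactly $\gamma$ covered elements to indices that cover them, and let $\nu_i$ be the number assigned to index $i$. Select $(i,a_i)$ for each element assigned to $i$, select $\mathbf 0$ for the other elements, and select $(a_i,\nu_i)$ for index $i$. The sum is zero.

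Conversely, consider a selection with sum zero. Suppose that it takes $(a_i,\nu_i)$ for index $i$. Let $J_i$ be the set of elements $j$ for which it takes a pair of the form $(i,a(j))$. Then

$$|J_i|=\nu_i,\qquad\sum_{j\in J_i}a(j)=\nu_ia_i,\qquad\sum_i\sum_{j\in J_i}a(j)^2=\sum_i\nu_ia_i^2,\qquad\sum_i|J_i|=\gamma.$$

The first three identities give $\sum_i\sum_{j\in J_i}(a(j)-a_i)^2=0$. Hence $J_i\subseteq U_{ia_i}$ for all $i$. The sets $J_i$ are disjoint, so at least $\gamma$ elements are covered.

We now encode the vectors as integers by a linear mixed-radix map. We use radix $M+1$ for each $\alpha_i$ and for $\rho$, radix $MK$ for each $\beta_i$, and make $\sigma$ the most significant coordinate. In every listed vector, and in the sum of every selection, each coordinate other than $\sigma$ is smaller in absolute value than its radix. Reducing successively modulo the radices shows that the sum of a selection is zero if and only if its code is zero.

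Let $P=(M+1)^{k+1}(MK)^k$ be the product of the radices. Every listed vector has a code of absolute value at most $(MK^2+1)P$. Subtract from each set of codes its minimum, and let $t$ be the negative of the sum of these minima. This gives an equivalent MCSS instance. The minimum is zero for each element set and nonpositive for the other $k+1$ sets. Therefore

$$0\le t\le(k+1)(MK^2+1)P\le(k+1)(2M)^{2k+2}K^{k+2}.\qquad\square$$

## Appendix B

We round a convex combination of paths by applying, at successively finer scales, the basic-solution argument familiar from the Shapley–Folkman lemma.

**Lemma 6.** *With $C=L^4(1+\lceil\log_2(n+1)\rceil)$, we have $\bar F_{uv}\le F_{uv}\le\bar F_{uv}+C$.*

*Proof.* The first inequality is immediate. For the second, let $\mathbf y^*\in\operatorname{conv}Y_{uv}$ attain the minimum in (9) at $\mathbf z$. Write $\mathbf y^*$ as a convex combination of the weights of $u$–$v$ paths $\pi_1,\dots,\pi_k$.

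We maintain a partition of the $r$ layer transitions into intervals $J$, with a probability vector $\boldsymbol\alpha^J\in\mathbb R^k$ for each interval, such that

$$\sum_J\sum_{i=1}^k\alpha_i^J\,\mathbf y_i(J)=\mathbf y^*. \tag{12}$$

Here $\mathbf y_i(J)$ is the weight of the part of $\pi_i$ in $J$. Initially there is one interval. An interval is *fractional* if its probability vector is not a unit vector.

In one phase, we halve each fractional interval of length greater than one and give both halves its probability vector. This preserves (12). We then keep the vectors of the nonfractional intervals fixed and replace the others by a basic nonnegative solution of (12) and the normalization equations. If $f$ intervals take part, this system has $L+f$ equations, so the solution has at most $L+f$ positive entries. At most $L$ intervals therefore remain fractional.

Each phase adds at most $L$ intervals. After $\lceil\log_2r\rceil$ phases, there are at most $1+L\lceil\log_2r\rceil$ intervals. At most $L$ of them are fractional, and those have length one.

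Choose an arbitrary path $\pi_i$ on each fractional interval. This increases each coordinate of the total weight by at most $L^2$. Next, redirect the first arc of every interval except the first, so that it leaves the node at which the preceding interval ends. The required arc exists because consecutive layers are completely joined. Each redirection increases each coordinate by at most $L$.

We obtain a $u$–$v$ path whose weight $\mathbf y$ satisfies $y_\ell\le y_\ell^*+L^2(1+\lceil\log_2r\rceil)$ for all $\ell$. Since $r\le n+1$ and $\sum_{\ell=1}^L\ell\le L^2$, it follows that

$$F_{uv}(\mathbf z)\le\phi(\mathbf y,\mathbf z)\le\phi(\mathbf y^*,\mathbf z)+C=\bar F_{uv}(\mathbf z)+C.\qquad\square$$
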